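# The Sample Complexity of Policy Optimization in Continuous Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many episodes are needed to find the best policy in a given class $\Pi$ when the environment is an unknown controlled diffusion and the agent acts every $\delta$ units of time. For a general Markov decision process the answer is exponential in the number of steps. We show that if the action has a bounded effect on the drift relative to the noise, then $\varepsilon^{-2-o(1)}\log|\Pi|$ episodes suffice for Lipschitz policies on a fixed horizon, uniformly in $\delta$ and in the dimension. This is nearly the rate of supervised learning. No model or critic is used, the coefficients need not be continuous, and $\Pi$ need not contain an optimal policy. The method explores by holding random actions on many time scales, and it evaluates all policies at once with signed importance weights. Lower bounds show that the exponent is optimal, that on-policy sampling can require $\varepsilon^{-4}$ episodes, and that no such theorem holds when the volatility is controlled.

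## 1 Introduction

Continuous reinforcement learning (RL) models an agent that interacts at high frequency with a stochastic differential equation whose coefficients it does not know [1, 2, 3]. Zhao, Tang and Yao [4] brought policy optimization to this setting. They derived a performance-difference formula and a local approximation of the performance metric, and built on these the algorithms CPG and CPPO. They left open how fast such methods converge and how the time increment $\delta$ enters, conjecturing polynomial bounds. They also asked for bounds that survive as the discount rate vanishes.

Two obstacles stand between these methods and a guarantee for the policy they return. Without a good critic, the variance of the usual gradient estimate diverges as $\delta\to0$ [5, 6], and the value function may be far more complicated than the policy. Moreover, the approximation is only local. The classical global tool is importance sampling of whole trajectories [7], whose cost on a horizon $T$ is exponential in $T/\delta$. For general Markov decision processes (MDPs), no algorithm avoids this cost [8]. We therefore study two questions.

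**(Q1)** Is there a *global* approximation of the performance metric that can be estimated from one batch of data, with no model and no critic?

**(Q2)** How many episodes are needed to find the best policy in a class, and how does this number depend on $\delta$?

**Main contributions.** We answer both questions when the action has a bounded effect relative to the noise. For (Q1), we construct a single exploration scheme whose trajectories can be reweighted to imitate every regular policy (Theorem 3). For (Q2), suppose that the policies are $\alpha$-Hölder in time along trajectories. Lipschitz feedback policies have $\alpha=1/2$. Then for every $\kappa>1/\alpha$,
$$
e^{O(1+T)}\,\varepsilon^{-\kappa}\log|\Pi|
$$
episodes suffice, whatever $\delta$ and the dimension (Theorem 4). For policies with no regularity, the number is still polynomial in $1/\delta$ at each fixed accuracy and horizon. For discounted objectives the bound is polynomial in $1/\varepsilon$, and under mixing it is uniform in the discount rate (Corollary 5). The exponent $1/\alpha$ and the exponential dependence on $T$ are both necessary (Theorem 6).

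These results count samples. As in supervised learning, maximizing the estimated objective may be computationally hard. Our algorithm is also different from CPG and CPPO: Theorem 6(b) shows that on-policy data cannot give the optimal rate.

**Related works.** With exact policy evaluation, policy mirror descent converges globally over all Markov policies [9]. The sample-based guarantees for nonlinear diffusions that we know of require more than a policy class. Tang and Zhou [10] assume properties of the function approximation and of the stochastic approximation dynamics. The bound of Hernandez, Qing, Zhou and Zhu [11] contains a critic error and a regression error. Yao, Zhang, Yang and Zhu [12] work with smooth coefficients and a large discount rate. Closest in spirit is Mou [13], who uses ellipticity to prove oracle inequalities in terms of the approximation errors of the value and advantage functions. Our bound has no approximation term. The gap between sampled policies and their continuous-time limit is studied in [14, 15]; we evaluate the sampled policy itself.

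Competing with an arbitrary policy class is known as agnostic RL. Earlier positive results assume low-rank transitions [16] or combinatorial structure of the class [8].

Several of our ingredients are borrowed. Higher-order expansions of the TRPO surrogate appear in [17], and polynomial extrapolation from randomized experiments appears in [18]. We use polar forms [19], multilevel differences [20], and Smolyak's sparse tensor construction [21, 22]. Exploration noise that is correlated in time is well known in practice [6, 23, 24].

**Organization of the paper.** Section 2 gives the model and assumptions. Section 3 states the results, Section 4 presents the algorithm, and Section 5 concludes. Full proofs are in the appendices.

**Notation.** We fix a probability measure $\nu$ on the action space $\mathcal A$ and identify a $\nu$-density with its measure. We write $\|f\|_\nu$ for the $L^4(\nu)$ norm and $|u|$ for the total variation norm of a signed measure, so that $|f|\le\|f\|_\nu$. For a vector, $|x|$ is the Euclidean norm. For a multi-index $\boldsymbol\ell$ of nonnegative integers, $|\boldsymbol\ell|$ is the sum of its entries. All spaces are standard Borel and all maps are measurable.

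## 2 Formulation and Preliminaries

**Continuous RL.** The agent chooses $a_i$ at time $i\delta$ and holds it for one step. The state follows
$$
\mathrm dX(t)=b(X(t),a_i)\,\mathrm dt+\sigma(X(t))\,\mathrm dB(t),\qquad i\delta\le t<(i+1)\delta,\qquad X(0)\sim\mu. \tag{1}
$$
Write $X_i=X(i\delta)$, and let $P(\cdot\mid x,a)$ be the one-step kernel. At step $i$ the agent receives a reward $R_i\in[0,1]$ with conditional mean $r(X_i,a_i)$. None of $b,\sigma,r,\mu$ is known.

A policy is a family of $\nu$-densities $\pi(\cdot\mid x)$. It is executed by drawing $a_i$ from $\pi_i:=\pi(\cdot\mid X_i)$. We write $\mathbb E^\pi$ for the resulting expectation and add a subscript $x$ if $X_0=x$. In particular, $\mathbb E^\nu$ refers to independent actions drawn from $\nu$, with kernel $\bar P(\cdot\mid x)=\int P(\cdot\mid x,a)\,\nu(\mathrm da)$. We write $\|\cdot\|_q$ for the $L^q$ norm under $\mathbb E^\nu_x$. All bounds on these norms are uniform in $x$.

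**Performance metric.** Given a probability vector $(\lambda_0,\dots,\lambda_H)$ with $H\ge1$, let $T=H\delta$ and
$$
\eta(\pi)=\sum_{i=0}^H\lambda_i\,\mathbb E^\pi R_i .
$$
This includes terminal and running rewards. We call $\hat\pi\in\Pi$ *$\varepsilon$-optimal* if $\eta(\hat\pi)\ge\sup_\Pi\eta-\varepsilon$.

The discounted metric $\eta_\beta$ is the infinite sum with $\lambda_i=(1-e^{-\beta\delta})e^{-\beta i\delta}$. If $R_i$ is the discounted average of a running reward over step $i$, then $\eta_\beta/\beta$ is exactly the expected discounted integral of that reward.

**Standing assumptions.** Fix known constants $\Lambda>0$, $\rho\ge1$ and $\alpha\in(0,1/2]$, and let $\delta\le1/\Lambda$.

**Assumption 1** (noise). For all $x$ and $a$, $\ \chi^2\big(P(\cdot\mid x,a)\,\|\,\bar P(\cdot\mid x)\big)\le\Lambda\delta$.

**Assumption 2** (policies). Every $\pi\in\Pi$ satisfies:

(i) $\|\pi(\cdot\mid x)\|_\nu\le\rho$ for all $x$;

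(ii) $\big\|\,\|\pi_i-\pi_0\|_\nu\,\big\|_q\le\rho\,(\Lambda q\,i\delta)^\alpha$ whenever $q\ge2$ and $\Lambda q\,i\delta\le1$.

The upper bounds use nothing else about the dynamics, so they hold for every MDP satisfying these assumptions. For diffusions there is a simple criterion, proved in Appendix A.

**Proposition 1.** *Suppose that $b(x,a)=b_0(x)+\sigma(x)g(x,a)$ with $|g|\le\bar g$, and that the equation with coefficients $(b_0,\sigma)$ is weakly well posed. Suppose that each $\pi\in\Pi$ satisfies Assumption 2(i) and*
$$
\|\pi(\cdot\mid x)-\pi(\cdot\mid y)\|_\nu\le\rho\,|W(x-y)|^{2\alpha}
$$
*for a matrix $W=W_\pi$ with $|Wb|\le\Gamma$ and $\|W\sigma\|_F^2\le\Gamma$ everywhere. Then Assumptions 1 and 2 hold with $\Lambda=\max(8\bar g^2,4\Gamma)$.*

**Designs.** Let
$$
\zeta_i(a)=\frac{\mathrm dP(\cdot\mid X_i,a)}{\mathrm d\bar P(\cdot\mid X_i)}(X_{i+1})-1,\qquad \zeta_i(u)=\int\zeta_i(a)\,u(\mathrm da).
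$$
If the signed measure $u$ depends only on $X_0,\dots,X_i$, then Assumption 1 and Minkowski's inequality give
$$
\mathbb E^\nu[\zeta_i(u)\mid X_0,\dots,X_i]=0,\qquad \mathbb E^\nu[\zeta_i(u)^2\mid X_0,\dots,X_i]\le\Lambda\delta\,|u|^2. \tag{2}
$$
If each $a_i$ is drawn from such a probability measure $u_i$, then the law of $(X_0,\dots,X_h)$ has density
$$
Z(u)=\prod_{i<h}\big(1+\zeta_i(u_i)\big)
$$
with respect to its law under $\nu$. Thus $Z(\pi)$ would be an ideal importance weight, but it depends on the unknown dynamics.

**Definition.** A *design* on $h$ steps consists of

- a random seed $\xi$, independent of the environment;
- probability measures $U=(U_0,\dots,U_{h-1})$ on $\mathcal A$ that depend only on $\xi$;
- for each policy $\pi$, a real weight $w^\pi$ computed from $\xi$ and $\pi_0,\dots,\pi_{h-1}$.

The design is run by drawing $a_i$ from $U_i$. Its *effective density* is $G^\pi=\mathbb E_\xi[w^\pi Z(U)]$, where $\mathbb E_\xi$ integrates over the seed with the state path held fixed. Its *bias* and *cost* are
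$$
\sup_{\pi\in\Pi,\;x}\|G^\pi-Z(\pi)\|_1
\qquad\text{and}\qquad
\sup_{\pi\in\Pi,\;x}\Big(\mathbb E^\nu_x\,\mathbb E_\xi\big[(w^\pi)^2Z(U)\big]\Big)^{1/2}.
$$

When the design is run, the second moment of $w^\pi$ is at most the squared cost. For any function $F$ of the state path with $|F|\le1$, the mean of $w^\pi F$ is $\mathbb E^\nu[G^\pi F]$, which differs from $\mathbb E^\pi F$ by at most the bias.

## 3 Main Results

Section 3.1 answers (Q1) by constructing designs. Section 3.2 derives the sample complexity, and Section 3.3 shows what cannot be improved.

### 3.1 Global Approximation

The local approximation of [4] keeps the first-order term in the change of policy. Keeping more terms already gives polynomial dependence on the number of steps.

**Proposition 2.** *Under Assumptions 1 and 2(i), for all integers $h,m\ge1$ there is a design on $h$ steps with bias at most $2^{-m}e^{2\Lambda h\delta}$ and squared cost at most $(4\rho^2h)^m$.*

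The central result removes the dependence on the number of steps.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\kappa>1/\alpha$. There is $C=C(\alpha,\rho,\kappa)$ such that for all $h\ge1$ and $\varepsilon\in(0,1)$ there is a design on $h$ steps with*
$$
\text{bias}\le\varepsilon,\qquad \text{cost}^2\le e^{C(1+\Lambda h\delta)}\,\varepsilon^{2-\kappa}.
$$
*The design depends only on $\nu,\alpha,\rho,\kappa,\Lambda\delta,h$ and $\varepsilon$.*

For $\alpha=1/2$ and a fixed horizon, the cost thus grows more slowly than any power of $1/\varepsilon$.

*Proof sketch.* Cut a short time block into $2^\ell$ cells, and hold an independent action $A_J\sim\nu$ on each cell $J$. Let $\Delta_J$ be the change in the policy between the start of the parent cell and the start of $J$. The weight $\sum_J\Delta_J(A_J)$ reproduces the linear effect of these changes. Its variance is bounded by a quadratic variation of the policy, which stays bounded in $\ell$ when $\alpha=1/2$.

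The density $Z$ is not linear in the control, but by (2) it is very close to a polynomial of low degree $m$. The polar form of this polynomial is linear in each of $m$ controls, and it can be evaluated by running averages of these controls. We may therefore use the linear weight in each argument separately. Only combinations of levels with $\ell_1+\dots+\ell_m\lesssim\log(1/\varepsilon)$ matter. A sparse tensor product then joins the blocks. The full proof is in Appendices B.2–B.4. $\square$

### 3.2 Sample Complexity

Algorithm 1 in Section 4 turns designs into an estimate $\hat\eta$ and returns a maximizer $\hat\pi$.

**Theorem 4.** *Let Assumptions 1 and 2 hold, let $\Pi$ be finite, and let $\kappa>1/\alpha$ and $\varepsilon,p\in(0,1)$. There is $C=C(\alpha,\rho,\kappa)$ such that, with*
$$
N\ge e^{C(1+\Lambda T)}\,\varepsilon^{-\kappa}\log\frac{2|\Pi|}{p} \tag{3}
$$
*episodes, Algorithm 1 achieves $\max_\Pi|\hat\eta-\eta|\le\varepsilon$ with probability at least $1-p$. On this event $\hat\pi$ is $2\varepsilon$-optimal.*

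*Without Assumption 2(ii), the same conclusion holds with*
$$
N\ge30\rho^2\,(4\rho^2T/\delta)^m\,\varepsilon^{-2}\log\frac{2|\Pi|}p,\qquad m=\lceil3\Lambda T+\log_2(3/\varepsilon)\rceil .
$$

**Corollary 5.** *Let Assumptions 1 and 2 hold, with $\kappa$ and $C$ as in Theorem 4. Each of the following holds with probability at least $1-p$.*

*(a) Let $\Pi=\{\pi^\phi\}$, where $\phi$ ranges over the unit ball of $\mathbb R^D$ and $\sup_x|\pi^\phi(\cdot\mid x)-\pi^{\phi'}(\cdot\mid x)|\le L_0|\phi-\phi'|$. A $3\varepsilon$-optimal policy can be found with $N$ as in (3), with $\log|\Pi|$ replaced by $D\log(1+4L_0e^{2\Lambda T}/\varepsilon)$.*

*(b) Let $\Pi$ be finite. Suppose that $|\mathbb E^\pi R_j-\mathbb E^\pi R_i|\le C_{\rm mix}e^{-\beta_0i\delta}$ for all $j\ge i$ and $\pi\in\Pi$, where $C_{\rm mix}\ge1$ and $\beta_0\ge0$. A $4\varepsilon$-optimal policy for $\eta_\beta$ can be found with*
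$$
N\ge e^{2C}\,(C_{\rm mix}/\varepsilon)^{C\Lambda/(\beta+\beta_0)}\,\varepsilon^{-\kappa}\log\frac{2|\Pi|}p .
$$

The hypothesis of (b) always holds with $C_{\rm mix}=1$ and $\beta_0=0$, so every positive discount rate is covered. If it holds with $\beta_0>0$, the bound stays finite as $\beta\to0$.

### 3.3 Lower Bounds

A *learner* runs $N$ episodes from $\mu$, may choose each action using everything it has observed, and returns a member of $\Pi$. It *succeeds* on a family of environments if, in each of them, its output is $\varepsilon$-optimal with probability at least $2/3$.

**Theorem 6.** *Let $\mathcal A=\{-1,1\}$, let $\nu$ be uniform, and fix $\alpha\in(0,1/2]$. In each case below, for all sufficiently small $\delta$ with $1/\delta$ an integer, there are a class $\Pi$ and a family of diffusions with the stated property. In (a)–(d), the dynamics have the form (1), and Assumptions 1 and 2 hold with $\rho=2$ and $\Lambda=8$.*

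*(a) (The exponent.) Let $L\ge8$, $|\Pi|=L$, $T=1$ and $\varepsilon=L^{-\alpha}/10$. Every successful learner has $N>\frac14(10\varepsilon)^{-1/\alpha}$.*

*(b) (On-policy data.) For the same family, every successful learner that runs each episode with a policy from the convex hull of $\Pi$ has $N>\frac14(10\varepsilon)^{-2-1/\alpha}$.*

*(c) (Independent exploration.) Let $|\Pi|=2$, $T=1$ and $\varepsilon=1/2$. Every successful learner that draws its actions independently from $\nu$ has $N>1/(50\delta)$.*

*(d) (The horizon.) Let $T$ be a positive multiple of $9$ and $\varepsilon=1/4$. Here $\log|\Pi|\le T$, and every successful learner has $N\ge\frac23e^{T/72}-1$. For the metric $\eta_\beta$ and $\varepsilon=e^{-\beta T}/4$, it has $N\ge\frac23(4\varepsilon)^{-1/(72\beta)}-1$.*

*(e) (Controlled volatility.) Let $\mathrm dX=\sqrt{2+a}\,\mathrm dB$ in sufficiently high dimension, $T=1$ and $\varepsilon=1/4$. For any $L$, there is a class of $L$ constant policies for which every successful learner has $N\ge\frac23L-1$.*

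In (a) we have $\log|\Pi|=O(\log(1/\varepsilon))$, so (3) fails for every $\kappa<1/\alpha$. Part (e) shows that uniform ellipticity cannot replace Assumption 1.

## 4 Algorithm and Examples

### 4.1 Sample-based Algorithm

For $1\le h\le H$, let $\mathsf D_h$ be the design of Theorem 3 with bias $\varepsilon/3$. Without Assumption 2(ii), use Proposition 2 with $m$ as in Theorem 4. Let $\mathsf D_0$ be the empty design, with weight $1$. Let $v$ be $\rho^2$ times the stated bound on the squared cost of $\mathsf D_H$. As in CPG, the length of a rollout is random.

**Algorithm 1: Policy optimization with multiscale exploration**

1. In each episode $k=1,\dots,N$, draw $I\sim\lambda$ and run $\mathsf D_I$ for $I$ steps. Then draw $a_I\sim\nu$ and observe $R_I$.
2. For a candidate policy $\pi$, compute $Y_k^\pi=w^\pi\,\pi(a_I\mid X_I)\,R_I$ from episode $k$.
3. Clip each $Y_k^\pi$ to $[-3v/\varepsilon,\,3v/\varepsilon]$, and let $\hat\eta(\pi)$ be the average over $k$.
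4. Return a maximizer $\hat\pi$ of $\hat\eta$ over $\Pi$.

The data can be collected before $\Pi$ is chosen. If Step 4 is solved only approximately, its optimization error is added to $2\varepsilon$. A known bounded regularizer, evaluated at $(X_I,\pi)$, can be added to $\pi(a_I\mid X_I)R_I$; this changes only the constants.

### 4.2 Examples

**Dynamics.** If $b$ is bounded and $\sigma\sigma^\top$ is uniformly positive definite, the decomposition in Proposition 1 holds with $b_0=0$ and $g=\sigma^\top(\sigma\sigma^\top)^{-1}b$. It also holds for degenerate systems in which a bounded control acts in the directions of the noise, such as a mechanical system with a noisy force.

**Policies.** Take a softmax policy on a finite action set whose logits are Lipschitz functions of $Wx$, with $\nu$ uniform. Or take a Gaussian policy with fixed covariance whose mean is a bounded Lipschitz function of $Wx$, with $\nu$ the centered Gaussian of that covariance. Both satisfy the Hölder condition of Proposition 1 with $\alpha=1/2$. For a neural network, $W$ is the first-layer matrix. The state dimension enters only through the bounds $\bar g$ and $\Gamma$ and the size of the class.

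## 5 Conclusion and Further Works

When the noise bounds the effect of the action, the statistical difficulty of policy optimization is governed by $\Lambda T$ and not by the number $T/\delta$ of decisions. For Lipschitz policies, the dependence on the accuracy and on the class is nearly that of supervised learning.

Our constant $C$ is very large, and we do not claim that Algorithm 1 is practical as it stands. A version with moderate constants would be valuable. It is also open whether the loss in the exponent can be reduced to logarithmic factors, and what holds for controlled volatility in a fixed dimension.

## Appendix A. Proof of Proposition 1

By Girsanov's theorem, the density of the one-step path law under $a$ with respect to that under $a'$ is a stochastic exponential whose integrand is bounded by $2\bar g$. Its second moment is at most $e^{4\bar g^2\delta}$. The $\chi^2$ divergence decreases when we pass to the endpoint, and it is convex in its second argument. Hence
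$$
\chi^2\big(P(\cdot\mid x,a)\,\|\,\bar P(\cdot\mid x)\big)\le e^{4\bar g^2\delta}-1\le8\bar g^2\delta .
$$

Let $\mathcal M(t)=\int_0^tW\sigma\,\mathrm dB$. Itô's formula for $|\mathcal M|^q$ and Hölder's inequality give $\|\mathcal M(t)\|_q^2\le(q-1)\Gamma t$. If $\Lambda qt\le1$, then $\Gamma t\le1$, and
$$
\|W(X(t)-X(0))\|_q\le\Gamma t+\sqrt{q\Gamma t}\le\sqrt{4q\Gamma t}.
$$
Since $2\alpha\le1$, Jensen's inequality yields Assumption 2(ii). $\square$

## Appendix B. Proofs of the Upper Bounds

### B.1 Iterated Sums and Proof of Proposition 2

A sequence $u=(u_i)_{i<h}$ of signed measures is *adapted* if each $u_i$ depends only on $X_0,\dots,X_i$. Define
$$
\mathsf e(u)=\Big(\Lambda\delta\sum_{i<h}|u_i|^2\Big)^{1/2},\qquad
Z_k(u^1,\dots,u^k)=\sum_{i_1<\dots<i_k<h}\ \prod_{j=1}^k\zeta_{i_j}(u^j_{i_j}),\qquad Z_0=1 .
$$
Then $Z(u)=\sum_kZ_k(u,\dots,u)$. Let $Z_{\le m}(u)$ be the sum over $k\le m$.

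**Lemma 7.** *Let $u^1,\dots,u^k$ be adapted, and let $n_1,\dots,n_k>0$.*

*(i) If $\mathsf e(u^j)\le n_j$ almost surely for all $j$, then $\|Z_k(u^1,\dots,u^k)\|_2\le\prod_j2n_j$.*

*(ii) If $k\le m$ and $\|\mathsf e(u^j)\|_{4m}\le n_j$ for all $j$, then $\|Z_k(u^1,\dots,u^k)\|_1\le5^m\prod_j2n_j$.*

*Proof.* (i) Let $\Sigma^j_i$ be $Z_j(u^1,\dots,u^j)$ with $h$ replaced by $i$. Then
$$
\Sigma^j_{i+1}-\Sigma^j_i=\Sigma_i^{j-1}\zeta_i(u^j_i). \tag{4}
$$
By (2), induction on $j$ and Doob's inequality, $\Sigma^j$ is a martingale with
$$
\|\Sigma^j_h\|_2\le n_j\,\big\|\max_i|\Sigma_i^{j-1}|\,\big\|_2\le2n_j\,\|\Sigma^{j-1}_h\|_2 .
$$

(ii) Let $\Theta=\max_j\mathsf e(u^j)/n_j$. For an integer $d\ge0$, replace $u_i^j$ by zero whenever $\Lambda\delta\sum_{i'\le i}|u^j_{i'}|^2>4^dn_j^2$. The new sequences are adapted, they satisfy (i) with $2^dn_j$, and they agree with the old ones on $\{\Theta\le2^d\}$. Markov's inequality gives $\mathbb P(\Theta>2^{d-1})\le m\,2^{-4m(d-1)}$.

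Apply Cauchy–Schwarz on $\{\Theta\le1\}$ and on each event $\{2^{d-1}<\Theta\le2^d\}$. This bounds $\|Z_k\|_1$ by $\prod_j2n_j$ times
$$
1+\sqrt m\sum_{d\ge1}2^{dm}\,2^{-2m(d-1)}\le1+2^{m+1}\sqrt m\le5^m. \qquad\square
$$

*Proof of Proposition 2.* Play independent actions $A_i\sim\nu$, and set
$$
w^\pi=\sum_{k\le m}\ \sum_{i_1<\dots<i_k<h}\ \prod_{j=1}^k\big(\pi_{i_j}(A_{i_j})-1\big).
$$
Since $\zeta_i(\nu)=0$, we have $\int(1+\zeta_i)\,\mathrm d\nu=1$ and $\int(\pi_i-1)(1+\zeta_i)\,\mathrm d\nu=\zeta_i(\pi_i)$. Hence $G^\pi=Z_{\le m}(\pi)$. Induction in (4), using (2) and $|\pi_i|=1$, gives
$$
\|Z_k(\pi,\dots,\pi)\|_2^2\le\binom hk(\Lambda\delta)^k\le4^{-k}e^{4\Lambda h\delta}.
$$
Summing the square roots over $k>m$ bounds the bias.

When the design is run, the variables $\pi_i(A_i)-1$ are martingale differences with conditional variance at most $\rho^2$. The same induction bounds the cost by $\sum_{k\le m}(\rho^2h)^{k/2}\le(4\rho^2h)^{m/2}$. $\square$

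### B.2 Combining Designs

Fix the constants
$$
\theta=\frac{\alpha-1/\kappa}{5},\qquad K=\frac1{1-2^{-\theta}},\qquad C_0=11\rho K,\qquad \tau_0=C_0^{-2/\theta}\le\frac1{16}.
$$
For multi-indices with $M$ entries we have $\sum_{\boldsymbol\ell}2^{-\theta|\boldsymbol\ell|}=K^M$. So for $\theta\le c\le1/2$,
$$
\sum_{|\boldsymbol\ell|>s}2^{-c|\boldsymbol\ell|}\le K^M2^{-(c-\theta)s},\qquad
\sum_{|\boldsymbol\ell|\le s}2^{(1/2-c)|\boldsymbol\ell|}\le K^M2^{(1/2-c+\theta)s}. \tag{5}
$$
We say that a design has *type $(C,c,s)$* if its bias is at most $C2^{-cs}$ and its cost is at most $C2^{(1/2-c)s}$. A *block* is a set of $h$ consecutive steps, and its *length* is $\Lambda h\delta$.

We use two operations on designs.

*Sums.* Take designs on one block with effective densities $G_j$ and known cost bounds $v_j$, and take nonzero real numbers $z_j$. Choose $j$ with probability $p_j$ proportional to $|z_j|v_j$, run design $j$, and multiply its weight by $z_j/p_j$. The effective density is $\sum z_jG_j$. The squared cost is at most $\sum z_j^2v_j^2/p_j=(\sum|z_j|v_j)^2$.

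*Products.* Run designs with independent seeds on consecutive blocks, and multiply their weights. The effective densities multiply. By the Markov property, the cost is at most the product of the costs. For the same reason, $\sup_x\|\cdot\|_1$ is submultiplicative for functions of the paths on consecutive blocks.

**Lemma 8.** *Let $C\ge1$ and $\theta\le c\le1/2$. Suppose that each of $M$ consecutive blocks has a design of type $(C,c,j)$ for every $j=0,\dots,s$. Then their union has a design of type $((3CK)^M,\,c-\theta,\,s)$.*

*Proof.* For $0\le j\le s$, let $G_{k,j}$ be the effective density of the $j$th design on block $k$. Put $G_{k,-1}=0$, and for $j>s$ let $G_{k,j}$ be the true density $Z(\pi)$ of that block. Set $d_{k,j}=G_{k,j}-G_{k,j-1}$. Then $\|d_{k,j}\|_1\le3C2^{-cj}$ for all $j\ge0$. For $j\le s$, the function $d_{k,j}$ is the effective density of a design with cost at most $2C2^{(1/2-c)j}$.

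The true density on the union is the finite sum $\sum_{\boldsymbol j}\prod_kd_{k,j_k}$. The two operations above give a design whose effective density is the part of this sum with $|\boldsymbol j|\le s$. The two inequalities in (5) bound its bias and its cost. $\square$

### B.3 A Design on a Short Block

**Lemma 9.** *Let $s\ge0$ be an integer. A block that is a single step, or has length at most $\tau_0/(1+s)$, has a design of type $(3C_0,\,\alpha-2\theta,\,s)$.*

*Proof.* On a single step, play $A\sim\nu$ with weight $\pi_0(A)$. The bias is zero and the cost is at most $\rho$.

Otherwise, let the block be $\{0,\dots,h-1\}$, let $\tau$ be its length, and set $m=1+\lfloor\theta s/\log_2C_0\rfloor$. Then $m\le1+s$ and $m\log_2C_0\ge\theta s$. Hence
$$
8m\tau\le1,\qquad C_0^m\le C_02^{\theta s},\qquad\tau^{m/2}\le2^{-s}. \tag{6}
$$
An adapted sequence $u$ of probability measures has $\mathsf e(u)=\sqrt\tau\le1/4$. Lemma 7(i) therefore gives
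$$
\|Z(u)\|_2\le2,\qquad\|Z(u)-Z_{\le m}(u)\|_2\le(2\sqrt\tau)^m. \tag{7}
$$

*Step 1: decomposing the policy.* The *cells of level $\ell$* are the nonempty level sets of $i\mapsto\lfloor2^\ell i/h\rfloor$. These partitions are nested, level $\ell$ has at most $2^\ell$ cells, and the cells are singletons once $2^\ell\ge h$. Let $[i]_\ell$ be the first step of the level-$\ell$ cell that contains $i$. Define
$$
\Delta^0_i=\pi_0,\qquad\Delta^\ell_i=\pi_{[i]_\ell}-\pi_{[i]_{\ell-1}}\quad(\ell\ge1).
$$
Each $\Delta^\ell$ is adapted and takes a single value $\Delta^\ell_J$ on each level-$\ell$ cell $J$. Also $\pi_i=\sum_\ell\Delta_i^\ell$, and this sum is finite.

Since $[i]_\ell-[i]_{\ell-1}<h2^{1-\ell}$, Assumption 2 with $q=4m$, the Markov property and (6) give
$$
\big\|\,\|\Delta_i^\ell\|_\nu\big\|_{4m}\le\rho2^{-\alpha\ell}\qquad(\ell\ge0).
$$
Put $Q_\ell=\sum_J\|\Delta_J^\ell\|_\nu^2$. Minkowski's inequality yields
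$$
\|Q_\ell\|_{2m}\le\rho^22^{(1-2\alpha)\ell},\qquad\|\mathsf e(\Delta^\ell)\|_{4m}\le\tfrac12\rho2^{-\alpha\ell}. \tag{8}
$$

*Step 2: channels.* A *channel of level $\ell$* draws independent actions $A_J\sim\nu$, one for each level-$\ell$ cell. Its control $V_i$ is the point mass at $A_J$ for $i\in J$. Its weight is
$$
\omega=\sum_J\Delta^\ell_J(A_J).
$$
For a sequence $u$ whose terms all have the same total mass, write $\langle u\rangle$ for that mass. Thus $\langle V\rangle=\langle\Delta^0\rangle=1$, and $\langle\Delta^\ell\rangle=0$ for $\ell\ge1$.

Hold the state path fixed. For $\ell=0$ the sum $\omega$ has one term. For $\ell\ge1$ its terms are independent and centered. In both cases,
$$
\mathbb E_\xi\,\omega=\langle\Delta^\ell\rangle,\qquad
\mathbb E_\xi[\omega\,\zeta_i(V_i)]=\zeta_i(\Delta^\ell_i),\qquad
\mathbb E_\xi\,\omega^2\le Q_\ell,\qquad
\mathbb E_\xi\,\omega^4\le3Q_\ell^2. \tag{9}
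$$
These integrals exist because $\zeta_i\in L^2(\nu)$ almost surely.

For $\boldsymbol\ell=(\ell_1,\dots,\ell_m)$, take independent channels $(V^j,\omega_j)$ of levels $\ell_j$, and let $\omega_{\boldsymbol\ell}=\prod_j\omega_j$. In the next display, the norms also integrate over the seed, taken independent of the path. By (8), (9) and Hölder's inequality,
$$
\|\omega_{\boldsymbol\ell}\|_2\le\rho^m2^{(1/2-\alpha)|\boldsymbol\ell|},\qquad
\|\omega_{\boldsymbol\ell}\|_4\le3^{m/4}\rho^m2^{(1/2-\alpha)|\boldsymbol\ell|}. \tag{10}
$$

*Step 3: the polar form.* On sequences of constant total mass, define
$$
\Phi(u^1,\dots,u^m)=\frac1{m!}\sum_{\varsigma}\sum_{k=0}^mZ_k\big(u^{\varsigma(1)},\dots,u^{\varsigma(k)}\big)\prod_{j>k}\langle u^{\varsigma(j)}\rangle,
$$
where $\varsigma$ runs over the permutations of $\{1,\dots,m\}$. This form is symmetric and multilinear. If $\langle u\rangle=1$, then $\Phi(u,\dots,u)=Z_{\le m}(u)$.

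Write $\Phi_{\boldsymbol\ell}=\Phi(\Delta^{\ell_1},\dots,\Delta^{\ell_m})$. Multilinearity gives the identity below. The bound follows from Lemma 7(ii), (8), $|\langle\Delta^\ell\rangle|\le\rho2^{-\alpha\ell}$ and $m+1\le2^m$:
$$
Z_{\le m}(\pi)=\sum_{\boldsymbol\ell}\Phi_{\boldsymbol\ell},\qquad\|\Phi_{\boldsymbol\ell}\|_1\le(10\rho)^m2^{-\alpha|\boldsymbol\ell|}. \tag{11}
$$
Each monomial of $\Phi(V^1,\dots,V^m)$ contains exactly one factor from each channel, either $\langle V^j\rangle$ or some $\zeta_i(V_i^j)$. By independence and (9),
$$
\mathbb E_\xi\big[\omega_{\boldsymbol\ell}\,\Phi(V^1,\dots,V^m)\big]=\Phi_{\boldsymbol\ell}. \tag{12}
$$
For nonempty $S\subset\{1,\dots,m\}$, let $V^S=|S|^{-1}\sum_{j\in S}V^j$ and $z_S=(-1)^{m-|S|}|S|^m/m!$. The polarization identity for symmetric multilinear forms gives
$$
\Phi(V^1,\dots,V^m)=\sum_Sz_S\,Z_{\le m}(V^S),\qquad\sum_S|z_S|\le(2e)^m. \tag{13}
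$$

*Step 4: the design.* Let $\mathsf D_{\boldsymbol\ell,S}$ be the design with control $V^S$ and weight $\omega_{\boldsymbol\ell}$. At each step it plays the current action of a uniformly chosen channel in $S$. By Cauchy–Schwarz, (7) and (10), its cost is at most
$$
\sqrt2\,\|\omega_{\boldsymbol\ell}\|_4\le(2\rho)^m2^{(1/2-\alpha)|\boldsymbol\ell|}.
$$
Our design is the sum of the designs $\mathsf D_{\boldsymbol\ell,S}$, with coefficients $z_S$, over all $S$ and all $|\boldsymbol\ell|\le s$. By (5), (13) and $4e<11$, its cost is at most $C_0^m2^{(1/2-\alpha+\theta)s}$.

By (11)–(13), its effective density satisfies
$$
G^\pi-Z(\pi)=\big(Z_{\le m}(\pi)-Z(\pi)\big)-\sum_{|\boldsymbol\ell|>s}\Phi_{\boldsymbol\ell}
+\sum_{|\boldsymbol\ell|\le s}\sum_Sz_S\,\mathbb E_\xi\Big[\omega_{\boldsymbol\ell}\big(Z(V^S)-Z_{\le m}(V^S)\big)\Big].
$$
For the first term use (7). For the second use (5) and (11). For the third use Cauchy–Schwarz with (5), (7), (10) and (13). The three $L^1$ norms are at most
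$$
(2\sqrt\tau)^m,\qquad(10\rho K)^m2^{-(\alpha-\theta)s},\qquad(4e\rho K)^m\tau^{m/2}\,2^{(1/2-\alpha+\theta)s}.
$$
Since $\tau^{m/2}\le2^{-s}$, each is at most $C_0^m2^{-(\alpha-\theta)s}$. Inserting $C_0^m\le C_02^{\theta s}$ into the bounds on the bias and the cost gives the stated type. $\square$

### B.4 Proof of Theorem 3

For any $\tau'>0$, a block of length $\tau$ can be cut into at most $1+2\tau/\tau'$ pieces, each of which is a single step or has length at most $\tau'$. To do so, use pieces of $\max(1,\lfloor\tau'/(\Lambda\delta)\rfloor)$ steps, allowing the last to be shorter. We apply this twice. Put
$$
\tau_1=\frac{\theta\tau_0}{2\log_2(9C_0K)},\qquad C_1=18C_0K .
$$

First take a block of length at most $\tau_1$ and any $s\ge0$. Cut it with $\tau'=\tau_0/(1+s)$. The number $M$ of pieces satisfies
$$
(9C_0K)^M\le9C_0K\,2^{\theta(1+s)}\le C_12^{\theta s}.
$$
Lemmas 8 and 9 give a design of type $((9C_0K)^M,\,\alpha-3\theta,\,s)$, and hence of type $(C_1,\,\alpha-4\theta,\,s)$. A single step also has a design of this type. The allowed length $\tau_1$ no longer depends on $s$.

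Now cut the whole block of $h$ steps with $\tau'=\tau_1$, and apply Lemma 8 again. Since $\alpha-5\theta=1/\kappa$, for every $s$ we obtain a design of type $(C_2,\,1/\kappa,\,s)$, where
$$
C_2=(3C_1K)^{1+2\Lambda h\delta/\tau_1}.
$$
Choose $s=\lceil\kappa\log_2(C_2/\varepsilon)\rceil$. Then the bias is at most $\varepsilon$, and the squared cost is at most
$$
C_2^2\,2^{(1-2/\kappa)s}\le2C_2^\kappa\,\varepsilon^{2-\kappa}.
$$
All sampling probabilities were computed from explicit cost bounds, so the design depends only on the listed quantities. $\square$

### B.5 Proofs of Theorem 4 and Corollary 5

*Proof of Theorem 4.* Given everything that precedes the draw of $a_I$, the variable $\pi(a_I\mid X_I)R_I$ has mean $\int r(X_I,a)\,\pi(\mathrm da\mid X_I)\in[0,1]$ and second moment at most $\rho^2$. The definitions of bias and cost therefore give
$$
|\mathbb EY_k^\pi-\eta(\pi)|\le\varepsilon/3,\qquad\mathbb E(Y_k^\pi)^2\le v .
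$$
Clipping at $3v/\varepsilon$ changes the mean by at most $\varepsilon/3$. By Bernstein's inequality, the clipped average deviates from its mean by more than $\varepsilon/3$ with probability at most $2\exp(-N\varepsilon^2/(30v))$. A union bound over $\Pi$ shows that $N\ge30v\varepsilon^{-2}\log(2|\Pi|/p)$ suffices. Substituting the cost bounds from Theorem 3 and Proposition 2 proves the two claims. $\square$

*Proof of Corollary 5.* (a) Let $d=\sup_x|\pi(\cdot\mid x)-\pi'(\cdot\mid x)|$. Let $Z^{(i)}$ and $Z'^{(i)}$ be the densities of the first $i$ steps under $\pi$ and $\pi'$, and put $y_i=\|Z^{(i)}-Z'^{(i)}\|_2^2$. Their difference is a martingale with increments
$$
(Z^{(i)}-Z'^{(i)})\,\zeta_i(\pi_i)+Z'^{(i)}\,\zeta_i(\pi_i-\pi_i').
$$
By (2), $\|Z'^{(i)}\|_2^2\le e^{\Lambda T}$ and $y_{i+1}\le(1+2\Lambda\delta)y_i+2\Lambda\delta\,d^2e^{\Lambda T}$. Thus $y_i\le d^2e^{3\Lambda T}$ for $i\le H$, and
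$$
|\eta(\pi)-\eta(\pi')|\le2e^{2\Lambda T}d .
$$
Now apply Theorem 4 to a net of radius $\varepsilon/(2L_0e^{2\Lambda T})$ in the unit ball.

(b) Let $H\ge1$ be the least integer with $H\delta\ge\log(C_{\rm mix}/\varepsilon)/(\beta+\beta_0)$. Move all the mass of $\lambda$ beyond $H$ to $H$. This changes the metric by at most $C_{\rm mix}e^{-(\beta+\beta_0)H\delta}\le\varepsilon$. Apply Theorem 4 and use $\Lambda\delta\le1$. $\square$

## Appendix C. Proof of Theorem 6

Here a policy with mean action $y\in[-1,1]$ has density $1+ya$. Its norm $\|\cdot\|_\nu$ is at most $2$, and the distance between two such densities is the distance between their means. In (a)–(d) we have $|g|\le1$, so Assumption 1 holds with $\Lambda=8$ by Appendix A.

### C.1 Parts (a)–(c)

**The environments.** The state consists of a clock $t$, a constant label $c$ that is initially uniform on $\{1,\dots,n'\}$, and a vector $Y\in\mathbb R^n$ with $Y(0)=0$. An environment is given by a function $f$ with $|f|\le1$ and a map $\iota$ from labels to $\{1,\dots,n\}$. The dynamics are
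$$
\mathrm dY=a(t)f(t)\,e_{\iota(c)}\,\mathrm dt+\mathrm dB,
$$
where $e_1,\dots,e_n$ is the standard basis. The only reward comes at time $1$. It is Bernoulli with mean $\frac12(1+\sin Y^{\iota(c)}(1))$.

Put $\psi_f=\int_0^1a(t)f(t)\,\mathrm dt$. For a policy that depends only on the clock,
$$
\eta(\pi)=\tfrac12+\tfrac12e^{-1/2}\,\mathbb E^\pi\sin\psi_f. \tag{14}
$$

**Reduction to a bandit problem.** Draw the values of $\iota$ independently and uniformly. With probability at least $1-N^2/n'$ no label is repeated. Up to this error, we may assume that the hidden coordinate is drawn afresh in each episode.

Fix any strategy for one episode. As reference law, let $Y$ be a Brownian motion and let the reward $R$ be an independent fair coin. The true law of the episode has density
$$
\frac1n\sum_{k=1}^n\mathcal E_k\,\big(1+(2R-1)\sin Y^k(1)\big),
$$
where $\mathcal E_k$ is the stochastic exponential of $\int af\,\mathrm dY^k$ at time $1$. Let $\mathcal E'_k$ be that of $\int(af+\mathrm i)\,\mathrm dY^k$, where $\mathrm i=\sqrt{-1}$. Then
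$$
\mathcal E_k\,e^{\mathrm iY^k(1)}=e^{-1/2+\mathrm i\psi_f}\,\mathcal E_k' .
$$
The variables $\mathcal E_k$ and $\mathcal E_k'$ have mean $1$ and second absolute moment at most $e^2$. For different $k$ they are uncorrelated, because they are driven by different Brownian motions. So their averages over $k$ equal $1+O(n^{-1/2})$ in $L^2$. The density is therefore within $O(n^{-1/2})$ in $L^1$ of
$$
1+(2R-1)\,e^{-1/2}\sin\psi_f,
$$
uniformly over strategies.

Let $\mathbb Q_f$ be the law of the whole interaction in the *ideal model*, where actions do not affect the state and $R$ has conditional mean $\frac12(1+e^{-1/2}\sin\psi_f)$. The true law, averaged over $\iota$, is within total variation distance $O(Nn^{-1/2}+N^2/n')$ of $\mathbb Q_f$. We choose $n$ and $n'$ last, so that this distance is below $1/20$ for all $N$ up to the claimed bound.

Suppose that success requires identifying $f$ among $f_1,\dots,f_L$. Let $\psi_f^{(k)}$ be the value of $\psi_f$ in episode $k$. By the chain rule,
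$$
D_{\rm KL}(\mathbb Q_0\,\|\,\mathbb Q_f)=\sum_{k\le N}\mathbb E_{\mathbb Q_0}\Big[-\tfrac12\log\big(1-e^{-1}\sin^2\psi^{(k)}_f\big)\Big]\le\sum_{k\le N}\mathbb E_{\mathbb Q_0}\big(\psi_f^{(k)}\big)^2.
$$
If $\mathbb E_{\mathbb Q_0}\sum_j(\psi^{(k)}_{f_j})^2\le\Psi$ for every $k$, then by Pinsker's and Jensen's inequalities the average success probability in the ideal model is at most
$$
\frac1L+\sqrt{\frac{N\Psi}{2L}}. \tag{15}
$$
It suffices to show that (15) is at most $3/5$, since $3/5+1/20<2/3$.

**(a)** Let $f_j$ be the cosine wave of amplitude $1$ with $j$ periods on $[0,1]$, for $j=1,\dots,L$. Let $\varrho=L^{-\alpha}$, and let $\pi^j$ have mean action $\varrho f_j(t)$. Assumption 2 holds because
$$
\varrho\,|f_j(t)-f_j(t')|\le\varrho\min(2,\,7L|t-t'|)\le2\,(4|t-t'|)^\alpha .
$$
Under $\pi^{j'}$, as $\delta\to0$, the variable $\psi_{f_j}$ tends in $L^2$ to $\varrho/2$ if $j=j'$ and to $0$ otherwise. Also $\frac12e^{-1/2}\sin(\varrho/2)>\varrho/8$. By (14), for small $\delta$, the policy $\pi^j$ is the only $\varepsilon$-optimal one when $f=f_j$.

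Bessel's inequality gives $\sum_j\psi_{f_j}^2\le\frac12$ for every action path, so we may take $\Psi=\frac12$. If $N\le L/4$, then (15) is at most $3/8$.

**(b)** Suppose that the mean action is $\varrho\sum_jy_jf_j$ for a probability vector $y$. As $\delta\to0$, $\ \mathbb E\sum_j\psi_{f_j}^2$ tends to $\frac14\varrho^2\sum_jy_j^2$, uniformly in $y$. So for small $\delta$ we may take $\Psi=\varrho^2/2$. If $N\le L/(4\varrho^2)$, then (15) is at most $3/8$.

**(c)** Take $f\equiv\pm1$ and the two policies $a\equiv\pm1$. By (14), their values differ by $e^{-1/2}\sin1>1/2$. Independent uniform actions give $\mathbb E\psi_f^2=\delta$, so $\Psi=2\delta$. If $N\le1/(50\delta)$, then (15) is at most $3/5$. $\square$

### C.2 Parts (d) and (e)

Suppose that $L$ environments share the same dynamics, and that the reward in environment $j$ is the indicator of $X(T)\in E_j$, where the sets $E_j$ are disjoint. Suppose also that $\pi^j$ reaches $E_j$ with probability at least $3/4$. Then $\pi^j$ is the only $\frac14$-optimal policy in environment $j$.

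Couple each environment with the one whose reward is always zero. The two interactions agree until an episode ends in $E_j$. In the zero-reward environment, the $N$ episodes end in at most $N$ of the sets, and the learner returns one index. The $L$ success probabilities therefore sum to at most $N+1$. Hence a successful learner has
$$
N\ge\tfrac23L-1. \tag{16}
$$

**(d)** Let $T=9M$. The state is a clock together with $Y\in\mathbb R^M$, where $Y(0)=0$. During $[9(k-1),9k)$, the coordinate $Y^k$ follows $\mathrm dY^k=a\,\mathrm dt+\mathrm dB$. At all other times it is constant.

For $z\in\{-1,1\}^M$, let $\pi^z$ have mean action $z_k\min(1,\operatorname{dist}(t,9\mathbb Z))$ on the $k$th interval, and mean action zero outside $[0,T]$. This function is $1$-Lipschitz in $t$, so Assumption 2 holds. Under $\pi^z$, the law of $z_kY^k(T)$ tends to $\mathcal N(8,9)$ as $\delta\to0$. So for small $\delta$, the sign of $Y^k(T)$ differs from $z_k$ with probability at most $1/100$.

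By Hoeffding's inequality and greedy packing, there are $L\ge e^{M/8}$ vectors $z$ at pairwise Hamming distance at least $M/4$. Let $\Pi$ consist of the corresponding policies. Let $E_z$ be the set where the sign vector of $Y$ is at distance less than $M/8$ from $z$. These sets are disjoint. By Markov's inequality, $\pi^z$ reaches $E_z$ with probability at least $0.92$. Now (16) gives the first claim.

For the discounted metric, pay the same reward at all times from $T$ on. All values are multiplied by $e^{-\beta T}$, and the argument is unchanged.

**(e)** Let $X(0)=0\in\mathbb R^n$, and let $\pi^j$ have constant mean action $j/L$, for $j=1,\dots,L$. Given the actions, $X(1)$ is a centered Gaussian vector with covariance $(2+\int_0^1a\,\mathrm dt)$ times the identity. Hence $|X(1)|^2/n\to2+j/L$ in probability as $n\to\infty$ and $\delta\to0$. Apply (16) with
$$
E_j=\Big\{x:\ \big|\,|x|^2/n-2-j/L\,\big|<\frac1{2L}\Big\}. \qquad\square
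$$
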